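# Finding a c-KT Point of a Quadratic Program on the Unit Box Is CLS-Complete for a Small Fixed c

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazaraa and Goode call a feasible point a $c$-KT point if it satisfies the Kuhn–Tucker conditions when every constraint with slack at most $c$ is treated as binding. It is shown that there is an absolute constant $c_0>0$ such that, for $0\le c\le c_0$, finding such a point for a nonconvex quadratic on the unit box, with rational coefficients given in binary, is CLS-complete. The problem remains complete if each partial derivative may also be in error by $c$ times the size of its own row of coefficients. Thus the freedom to move every bound, and to change every coefficient by a small fixed percentage, does not make Kuhn–Tucker points easier to find. The proof uses Dinur's gap amplification and the PCP theorem for PPAD, which was proved in a 2026 preprint.

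## 1. Introduction

The subject of this paper is the problem

$$\text{P: minimize } f(x)=\tfrac12x^tQx+r^tx\quad\text{subject to } 0\le x_i\le 1,\quad i=1,\dots,n,$$

where $Q$ is symmetric and may be indefinite. The data are rational numbers written in binary.

Feasible direction methods commonly avoid jamming by treating nearly binding constraints as binding. Bazaraa and Goode [4] keep the tolerance $c$ fixed throughout. Their accumulation points, called $c$-KT points, are Kuhn–Tucker (KT) points of a problem whose constraints have been moved by at most $c$. This raises a basic question. If an algorithm may choose a nearby problem and solve that one instead, can it finish in polynomial time?

One line of work gives positive results for a different approximation, in which all errors are measured against a single scale for the whole objective. See, for example, Ye [19]. Such a guarantee says nothing about a variable whose coefficients are much smaller than those of the others.

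A second line concerns exact solutions. The class CLS was introduced by Daskalakis and Papadimitriou [8]. Fearnley, Goldberg, Hollender and Savani proved that it equals PPAD $\cap$ PLS [12], and that finding a KT point of P is complete for it [13]. Anagnostides, Panageas and Yan [1] obtained completeness when $Q$ has zero diagonal. Polynomially bounded coefficients are studied in [9]. To my knowledge, none of these reductions tolerates a fixed $c>0$.

Hardness with a fixed error is known for problems without an objective function, such as Nash equilibrium; see Rubinstein [16] and Deligkas, Fearnley, Hollender and Melissourgos [10]. The conjecture of Babichenko, Papadimitriou and Rubinstein [2], that such hardness survives the failure of a fixed fraction of the conditions, is proved in the recent preprint [15]. Our proof depends on that theorem.

We show that P is CLS-complete with a fixed tolerance. Terms of small weight can read variables of large weight without disturbing them. The difficulty is to send information in the other direction, although every variable is subject to an error proportional to its weight. We pass a certificate upward through a chain of increasingly heavy stages. Gap amplification removes the errors that accumulate on the way. A stage can still stall at a saddle point, but we arrange that any such stall solves a PPAD-complete problem.

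Section 2 states the result. Section 3 allows us to work with smooth functions in place of quadratics. Sections 4 and 5 prepare the saddle function and the certificates. Section 6 builds the chain, and Section 7 completes the reduction.

## 2. Statement of the Result

Let $R_i=|r_i|+\sum_j|Q_{ij}|$, and write $\partial_i$ for $\partial/\partial x_i$.

**Definition 2.1.** A point $x\in[0,1]^n$ is a *weak $c$-KT point* of P if, for every $i$,

$$x_i>c\ \Rightarrow\ \partial_if(x)\le cR_i,\qquad x_i<1-c\ \Rightarrow\ \partial_if(x)\ge -cR_i. \tag{2.1}$$

It is a *$c$-KT point* if (2.1) holds with $0$ in place of $cR_i$.

The second notion is Definition 2.1 of [4] for the unit box.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ such that, for every fixed rational $c\in[0,c_0]$, finding a $c$-KT point of* P *and finding a weak $c$-KT point of* P *are both CLS-complete. This holds even if $Q$ has zero diagonal.*

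Some consequences and limits of the theorem should be noted.

1. Let $c\le c_0/3$. Change every coefficient by a relative amount at most $c$, and move every bound by at most $c$. Take a KT point of the new problem and project it onto the unit box. Passing to this point and to the original objective changes the $i$th derivative by at most $3cR_i$. The result is therefore a weak $c_0$-KT point. Thus it is CLS-hard to solve even one such perturbed problem of the solver's choice.

2. When $Q$ has zero diagonal, let player $i$ choose $x_i\in\{0,1\}$ at cost $x_i\partial_if(x)/R_i\in[-1,1]$, or at cost $0$ if $R_i=0$. This is a polymatrix game with weighted potential $f$. A mixed $c_0^2$-approximate Nash equilibrium satisfies (2.1) with $c=c_0$, so finding one is CLS-hard.

3. The use of each variable's own scale is essential. If $R_i$ is replaced by $\max_jR_j$, the projected gradient method reaches (2.1) in $O(n/c^2)$ steps. The coefficients in our instances span an exponential range.

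4. The constant $c_0$ is small and is not evaluated. For $c\ge\frac12$ the center of the box is a solution. The intermediate range is left open.

We reduce from the following problem. Given an instance of End-of-Line and a graph with nonnegative integer edge weights, either solve the former or find a cut $\chi$ whose value $\operatorname{val}(\chi)$ cannot be increased by moving one vertex. End-of-Line is PPAD-complete and the cut problem is PLS-complete [17], so this problem is complete for PPAD $\cap$ PLS [8].

Let $N$ be the length of the input. By padding, $N$ may be assumed to exceed any constant. A *constant* is a number independent of the input.

## 3. Sums of Smooth Terms

Two lemmas are proved in this section. The first converts a sum of smooth terms into a quadratic. The second evaluates circuits inside such a sum. Related conversions appear in [6, 13], and the use of decreasing weights goes back to Krentel [14].

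Put $t_+=\max\{t,0\}$ and $\psi(t)=t_+^2$. Let $\sigma_{a,b}$ be a smooth nondecreasing function equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$. Put $\sigma=\sigma_{1/3,2/3}$. For vectors, $\|x\|$ is the *mean* of the $|x_i|$, and $\langle x,y\rangle$ is the mean of the $x_iy_i$.

A *library* is a fixed finite set of $C^1$ functions on Euclidean spaces. A variable in $[0,1]$ is an *expression* of depth $0$. If $\varphi$ is in the library and each $A_l$ is the mean of a list of expressions of depth at most $h$, then $\varphi(A_1,\dots,A_k)$ is an expression of depth at most $h+1$.

The expression $x_i$ has *load* $1$ on $x_i$ and load $0$ on other variables. The load of a mean is the mean of the loads. The load of $\varphi(A_1,\dots,A_k)$ is the sum of the loads of the $A_l$. A *term* is an expression multiplied by a positive rational weight, which also multiplies its loads. For a fixed library and depth, expressions are bounded, and each partial derivative of a term is at most a constant times the corresponding load.

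Let $F$ be a sum of terms, with total load $W_i$ on $x_i$. Call $x$ *$\varepsilon$-stationary* if

$$x_i>\varepsilon\ \Rightarrow\ \partial_iF\le\varepsilon W_i,\qquad x_i<1-\varepsilon\ \Rightarrow\ \partial_iF\ge-\varepsilon W_i .$$

A variable in another fixed interval is understood as an affine image of one in $[0,1]$. This affects only constant factors.

**Lemma 3.1.** *Fix a library, a depth bound and $\varepsilon>0$. There are $c>0$ and a polynomial-time conversion of $F$ into an instance of* P *with zero diagonal, such that every weak $c$-KT point yields an $\varepsilon$-stationary point of $F$.*

*Proof.* We first lower the depth $h\ge2$ by one. Let $B-1$ bound the absolute values of all expressions. Consider a term $w\varphi(A_1,\dots,A_k)$, where $A_l$ is the mean of $E_{l1},\dots,E_{ln_l}$. Introduce variables $z_{la}\in[-B,B]$, with means $\bar z_l$, and replace the term by

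$$w\varphi(\bar z_1,\dots,\bar z_k)+\sum_{l,a}\frac{w}{n_l}\Lambda(z_{la}-E_{la})^2 .$$

The large constant $\Lambda$ is placed in the library. The new terms have depth at most $h-1$, and the old loads are unchanged.

The derivative in $z_{la}$ is $w/n_l$ times $\partial_l\varphi(\bar z)+2\Lambda(z_{la}-E_{la})$. Its sign and size exclude $\varepsilon'$-stationarity near $\pm B$. Hence this last quantity is $O(\varepsilon')$ at an $\varepsilon'$-stationary point, and $\bar z_l-A_l=O(1/\Lambda)$. The derivative of the new terms in $x_i$ is then

$$\sum_{l,a}\frac w{n_l}\bigl[\partial_l\varphi(\bar z)+O(\varepsilon')\bigr]\partial_iE_{la}.$$

For large $\Lambda$ and small $\varepsilon'$, this differs from the old derivative by at most $\varepsilon/2$ times the load. Repeating the step reduces the lemma to depth one.

On a cube, a $C^1$ function can be approximated in the $C^1$ norm by a polynomial. A polynomial is a sum of univariate polynomials in linear forms, and these can be approximated by quadratic splines. Also, $-\psi(t)=\psi(-t)-t^2$. We may therefore replace each library function, with $C^1$ error at most $\varepsilon/2$, by a quadratic plus a finite positive combination of functions $\psi(\ell)$. Here $\ell$ is affine and all coefficients are rational.

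Replace each occurrence of $\psi(\ell)$ by $(\ell+Bz)^2$, with a new variable $z\in[0,1]$ and a constant $B>2\sup|\ell|+2$. The resulting function is quadratic. Condition (2.1) for $z$ gives $\ell+Bz\le O(c)$ if $z>c$. This rules out $z\ge1-c$, so also $\ell+Bz\ge-O(c)$. Whether or not $z>c$, it follows that $\ell+Bz=\ell_++O(c)$. Thus the derivative in $x_i$ changes by $O(c)W_i$. Since the arguments are means of variables, $R_i=O(W_i)$. A small $c$ now gives $\varepsilon$-stationarity.

Finally, replace each variable by the mean $\bar x_i$ of $M$ copies, and delete the squares of the copies. A copy of $x_i$ has row size at most $R_i/M$. Its derivative differs from $\partial_if(\bar x)/M$ by at most $R_i/M^2$. Some copy is at least $\bar x_i$ and some copy is at most $\bar x_i$. Hence a weak $c'$-KT point gives a weak $(c'+1/M)$-KT point $\bar x$. Take $c'=c/2$ and $M\ge2/c$. ∎

A number *shows* $0$ if it is at most $\frac13$, and shows $1$ if it is at least $\frac23$. A *rounding* of a vector is a binary vector that agrees with all the bits shown.

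A *gate* is a variable $z$ with a term $w(z-\varphi)^2$, where $\varphi$ is a function of earlier variables. We use three kinds.

- For a Boolean gate, $\varphi$ is the multilinear extension of a Boolean function of at most two inputs, applied to their images under $\sigma$.
- A *vote* has $\varphi=\sigma(\text{mean of the }\sigma(x_k))$.
- A *splitter* is a pair of gates with $\varphi=\sigma_{1/3,1/2}(x)$ and $\varphi=\sigma_{1/2,2/3}(x)$. It plays the part of the purification gate of [10].

A *network* is an acyclic arrangement of gates in which each gate is read by at most two others. Its inputs may be read any number of times. We say that a set of terms *demands at most $w$* of a variable if both its load and the absolute value of its derivative in that variable are at most $w$.

**Lemma 3.2.** *There is a constant $C_0$ such that, for any $w>0$, a network with $s$ gates and depth $h$ can be weighted as follows. It demands at most $sC_0^hw$ of each input. If the remaining terms contain no gates of the network except its outputs, and demand at most $w$ of each output, then $|z-\varphi|\le\frac13$ for every gate at every $\frac14$-stationary point.*

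*Proof.* Give a gate at depth $i$ the weight $w'=C^{h+1-i}w$. For a large constant $C$, all other terms demand at most $w'/10$ of that gate. Its own derivative $2w'(z-\varphi)$ then excludes $|z-\varphi|>\frac13$. The bound for the inputs follows by summing the weights. ∎

We say that such a network *bears* $w$. Boolean gates compute correctly when their inputs show bits. At least one output of a splitter shows a bit, and both copy any bit shown by its input. Consequently, in a binary tree of splitters, all leaves but at most one show a bit, and all leaves copy any bit shown by the root.

## 4. A Saddle Function with Fixed Tolerance

Theorem 4.1 provides a function whose approximate saddle points solve End-of-Line. It rests on the following result and on Lemma 4.1.

A generalized circuit [2] has variables in $[0,1]$ and gates with distinct outputs and at most two inputs. Its gates are constants, scalings, copies, truncated sums and differences, comparisons, and Boolean operations. We need only one feature of the definition. For a fixed $\varepsilon_0$, each gate has a uniformly Lipschitz function of its inputs, with values in $[0,1]$, such that an output within $\varepsilon_0$ of this function $\varepsilon_0$-satisfies the gate.

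**Theorem A** (PCP theorem for PPAD [15]). *There are constants $\varepsilon_0,\delta_0>0$ and a polynomial-time map from End-of-Line instances to generalized circuits with the following property. A solution can be recovered in polynomial time from any rational assignment of polynomial length that $\varepsilon_0$-satisfies all but a fraction $\delta_0$ of the gates.*

**Lemma 4.1.** *There are a library and a constant $\kappa>0$ for which one can construct, in polynomial time, a map $\Phi:[0,1]^k\to[0,1]^k$ with these properties. Each component is a library function of at most two coordinates. Each coordinate is used by $O(1)$ components. Any rational $x$ of polynomial length with $\|\Phi(x)-x\|\le2\kappa$ yields a solution of the End-of-Line instance.*

*Proof.* Use one coordinate for the output of each of the $k$ gates. Freeze at $0$ every variable that is not an output or is read by more than $4/\delta_0$ gates. At most $\delta_0k/2$ gates have a frozen output; give them the component $0$.

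For every other gate, substitute the frozen values in its Lipschitz function. Approximate the result within $\varepsilon_0/2$ by a smooth function with values in $[0,1]$. By compactness, a finite library suffices.

If $\|\Phi(x)-x\|\le\varepsilon_0\delta_0/4$, at most $\delta_0k/2$ coordinates have error above $\varepsilon_0/2$. After the frozen variables are reset to $0$, Theorem A applies. ∎

Call $x$ an *answer* if $\|\Phi(x)-x\|\le\kappa$. It is enough to know an answer to a fixed precision.

For a function $G(p,q)$ on $[0,1]^m\times\mathbb R^m$, call the index $b$ *regular* at $(p,q)$ if $-\gamma\le q_b\le1+\gamma$ and

$$\begin{aligned}
p_b>\gamma&\Rightarrow \partial G/\partial p_b\le\gamma, & p_b<1-\gamma&\Rightarrow \partial G/\partial p_b\ge-\gamma,\\
q_b>\gamma&\Rightarrow \partial G/\partial q_b\ge-\gamma, & q_b<1-\gamma&\Rightarrow \partial G/\partial q_b\le\gamma .
\end{aligned}\tag{4.1}$$

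The next construction, with its inner and outer problems and its range of regularizing coefficients, is due to Bernasconi and Castiglioni [5]; see also [6]. Theorem A lets us carry it out with constants and with exceptional indices.

**Theorem 4.1.** *There is a constant $\gamma\in(0,\frac1{10})$ for which one can construct, in polynomial time, a sum of terms $G(p,q)$ over a fixed library and of fixed depth, with these properties. All its loads and partial derivatives are $O(1)$. Any point at which at most $\gamma m$ indices are irregular yields an answer.*

*Proof.* Choose integers $M\ge2/\kappa$ and $J\ge50/\kappa^2$. A large integer $I$ and then a small $\gamma$ are chosen below.

A *node* is a pair $\nu=(a,t)$ with $1\le a\le k$ and $1\le t\le M$. It has $2I+1$ *copies*, indexed by $i=-I,\dots,I$. Each copy has its own vectors $p,q$ of length $k$. Put $\xi=\hat q-p$, where the hat is a smooth coordinatewise truncation to $[-2,3]$ that has bounded derivative and is the identity on $[-1,2]$. Thus $|\xi_b|\le3$. Summing over the copies of $\nu$, define

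$$Z_\nu=\sum_i\langle\xi,\xi\rangle,\qquad H_\nu=\sum_i\langle\xi,\Phi(p)-p\rangle,$$

$$X_a=\frac1M\sum_t\sigma_{10,11}(Z_{(a,t)}),\qquad s_{(a,t)}=\sigma_{(t-1)/M,\,t/M}(\Phi_a(X)),$$

$$G=k\sum_\nu\Bigl[s_\nu H_\nu+\sum_i\frac iJ\langle\xi,\xi\rangle\Bigr].$$

The bounds on loads and derivatives follow from Lemma 4.1.

Put $E_\nu=\sum_{\nu'}H_{\nu'}\,\partial s_{\nu'}/\partial Z_\nu$. At a regular index $b$ of copy $i$ of $\nu$, with $\mu=i/J+E_\nu$,

$$\partial G/\partial q_b=2\mu\xi_b+s_\nu(\Phi_b(p)-p_b),\qquad |\partial G/\partial p_b+2\mu\xi_b|\le Cs_\nu. \tag{4.2}$$

The constant $C\ge1$ depends only on Lemma 4.1. If $2|\mu\xi_b|>Cs_\nu+\gamma$, then (4.1) places $p_b$ and $q_b$ within $\gamma$ of the same endpoint of $[0,1]$. Hence, in all cases,

$$|\xi_b|\le(Cs_\nu+\gamma)/|\mu|+2\gamma .$$

Call a node *sound* if each of its copies has at most $\sqrt\gamma\,k$ irregular indices. All but a fraction $(2I+1)\sqrt\gamma$ of the nodes are sound. The numbers $\mu$ of a node are spaced by $1/J$, so at most one has $|\mu|<1/(2J)$. For a sound node we therefore have

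$$Y_\nu:=\sum_i\|\xi\|\le3+O\bigl((s_\nu+\gamma)J\log I\bigr)+5(2I+1)\sqrt\gamma . \tag{4.3}$$

Also $|H_\nu|\le Y_\nu$ and $Z_\nu\le3Y_\nu$.

Suppose that $\nu$ is sound, and so are the boundedly many $\nu'$ for which $s_{\nu'}$ depends on $Z_\nu$. For $\gamma$ small in terms of $I$, (4.3) gives $|E_\nu|\le C'\log I$, with $C'$ independent of $I$. Choose $I$ so that $I/J\ge C'\log I+1$. Then at least $2J$ copies of $\nu$ have $|\mu|\le1$.

If $s_\nu=0$, then (4.3) gives $Z_\nu\le10$ for small $\gamma$.

If $s_\nu=1$, consider a regular index of a copy with $|\mu|\le1$. Suppose $\Phi_b(p)>p_b$; the other sign is symmetric. By (4.1) and (4.2), either $\Phi_b(p)-p_b\le2|\xi_b|+\gamma$ or $q_b\ge1-\gamma$. The latter alternative implies the same inequality. Hence

$$\|\Phi(p)-p\|\le2\|\xi\|+\gamma+\sqrt\gamma .$$

Unless $p$ is an answer, $\|\xi\|\ge\kappa/3$. So unless some copy contains an answer, $Z_\nu\ge2J\kappa^2/9\ge11$.

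Assume that no copy contains an answer. For all but a fraction $O(\sqrt\gamma)$ of the coordinates $a$, the argument above applies to all $M$ nodes $(a,t)$. For these coordinates, $|X_a-\Phi_a(X)|\le1/M$. Thus $X$ is an answer when $\gamma$ is small. It can be computed to any fixed precision, because the library and the depth are fixed. ∎

By averaging, the theorem also holds for a sum of disjoint copies of $G$.

## 5. Certificates That Improve When Copied

Theorem 5.1 supplies a sequence of tests for the statement $\operatorname{val}(\chi)\ge\tau$. A string that barely passes one test can be changed locally into a string that easily passes the next. Two lemmas are needed.

A *constraint graph* has a table of permitted label pairs on each edge. Loops and multiple edges are allowed. For an assignment $y$, let $\operatorname{unsat}(y)$ be the fraction of violated edges.

We use the following facts from Dinur [11]. Part (a) is the existence of assignment testers. Part (b) combines her preprocessing and powering constructions, with the estimates for individual assignments proved in Sections 4 and 6 of that paper.

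**Theorem B.**

(a) *There are an alphabet $\Sigma=\{0,1\}^b$ and $\kappa_0>0$ with this property. For every nonempty set $Z$ of binary strings of a given length, there is a constraint graph over $\Sigma$ whose vertices include the positions of these strings. Every $z\in Z$ extends to a satisfying assignment. Every extension of any $z$ has $\operatorname{unsat}\ge\kappa_0\operatorname{dist}(z,Z)$, where distance is relative Hamming distance.*

(b) *There is $\kappa_1>0$ such that, for arbitrarily large $t$, the following construction applies to constraint graphs over $\Sigma$. Each vertex is split into one copy per incident edge, and expander edges and loops are added to make a regular graph of absolutely bounded degree. The new label of a vertex lists the labels in a ball of radius $\lceil t/2\rceil$. The new edges are the walks of length $t$, and each checks the consistency and the constraints of its two lists. If plurality voting turns an assignment $y'$ of the new graph into an assignment $y$ of the old one, then*

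$$\operatorname{unsat}(y')\ge\kappa_1\sqrt t\,\min\{\operatorname{unsat}(y),1/t\}.$$

We also use *samplers*. For every $\zeta>0$ there is a constant $\ell$ such that $\ell$-regular multigraphs of every size can be constructed in polynomial time with the following property. For any vertex set, all but a fraction $\zeta$ of the vertices see, among their neighbors, the density of that set to within $\zeta$. Powers of expanders have this property by Chebyshev's inequality.

Call a transformation of bounded-degree constraint graphs *local* if it satisfies the following conditions.

- The new graph has bounded degree and size proportional to the old size. It is computed in polynomial time without reference to the tables.
- Each bit of a new table depends on $O(1)$ old table bits.
- There is a map enc from old assignments to new ones. Each of its bits depends on $O(1)$ bits of the assignment and the tables, and each assignment bit affects $O(1)$ of its bits.
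- There is a map dec in the opposite direction. Each of its bits depends on $O(1)$ assignment bits alone.

The positions and functions involved must depend only on the graph. The construction in Theorem B(b) is local, as its description shows.

**Lemma 5.1.** *Suppose each test in a family reads a fixed number of bits $z$ and has an accepting set $A$. The tests can be replaced by constraint graphs over $\Sigma$ with private auxiliary vertices, all of one shape, which does not depend on $A$. If $z\in A$, the corresponding graph can be satisfied. In any case, a fraction at least $\frac14\kappa_0\operatorname{dist}(z,A)$ of its edges is violated, where $\operatorname{dist}(z,\emptyset)=1$.*

*Proof.* Assign the possible sets $A$ distinct words $\operatorname{code}(A)$, at relative distance at least $\frac12$ from one another. Let $z^*$ repeat $z$ to the same length. Apply Theorem B(a) to

$$Z=\{(z^*,\operatorname{code}(A)):z\in A\}.$$

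The distance of $(z^*,\operatorname{code}(A))$ from $Z$ is at least $\frac14\operatorname{dist}(z,A)$. Substitute the bits of $\operatorname{code}(A)$ in the tables, and identify the repeated input positions. An input vertex is interpreted through the first bit of its label. ∎

The next lemma improves completeness by a threshold test on a sample. A related use of samplers appears in Bafna and Vyas [3].

**Lemma 5.2.** *There are constants $\alpha\in(0,\frac14]$ and $C_1$, and two local transformations of constraint graphs over $\Sigma$. The degrees of their outputs are bounded by an absolute constant. The first satisfies*

$$\operatorname{unsat}(\operatorname{enc}y)\le C_1\operatorname{unsat}(y),\qquad \operatorname{unsat}(y')\ge\min\{2\operatorname{unsat}(\operatorname{dec}y'),4\alpha\}. \tag{5.1}$$

*The second satisfies*

$$\begin{aligned}
\operatorname{unsat}(y)\le\alpha&\Rightarrow\operatorname{unsat}(\operatorname{enc}y)\le\alpha/20,\\
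\operatorname{unsat}(y')<4\alpha&\Rightarrow\operatorname{unsat}(\operatorname{dec}y')<4\alpha .
\end{aligned}\tag{5.2}$$

*Proof.* The first is Dinur's amplification step. Apply Theorem B(b), and write each label in a binary code of relative distance at least $\frac12$. Apply Lemma 5.1 to the tests given by the edges. Decode each block to a nearest codeword, and then by plurality. An edge violated by the nearest codewords has its input at distance at least $\frac18$ from acceptance. Taking $t$ so that $\kappa_0\kappa_1\sqrt t\ge64$ gives the second inequality of (5.1), with $4\alpha=2/t$.

After the vertices are split, an old edge affects a number of walks bounded in terms of $t$. This proves the first inequality. Both $C_1$ and the new degree are independent of the old degree.

For the second transformation, place a sampler of accuracy $\zeta\le\alpha$ and degree $\ell$ on the set of edges. For each edge, form a test that reads the $2\ell b$ label bits of its $\ell$ sampled edges. It accepts if at most $2\alpha\ell$ of these edges are violated.

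If $\operatorname{unsat}(y)\le\alpha$, at most a fraction $\zeta$ of the tests reject. If $\operatorname{unsat}(y)\ge4\alpha$, at least half of the tests see $3\alpha\ell$ or more violations. Their inputs are at distance at least $\alpha/(2b)$ from acceptance.

Apply Lemma 5.1. In the second case, every extension of $y$ violates a fraction at least $\kappa_0\alpha/(16b)$ of the new edges. Now apply the first transformation $r\ge1$ times, where $2^r\kappa_0\ge64b$. This gives the second implication of (5.2). Since $r$ and $C_1$ do not depend on $\zeta$, we may choose $\zeta\le\alpha C_1^{-r}/20$. This gives the first implication. ∎

A circuit is *shallow* if it has fan-in two, polynomial size and depth $O(\log N)$. Sums, comparisons and maxima of polynomially many integers of polynomial length have shallow circuits, constructible in polynomial time. Put $S=\lceil\log_2N\rceil+1$, and let $\tau$ be an integer of $O(N)$ bits.

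**Theorem 5.1.** *One can construct, in polynomial time, lengths $n_0,\dots,n_S$, functions $v_s:[0,1]^{n_s}\to[0,\infty)$, and maps $T_s:[0,1]^{n_s}\to[0,1]^{n_{s+1}}$ with the following properties. They depend on $\tau$ only through table bits computed from $\tau$ by a shallow circuit.*

(i) *$n_{s+1}=\Theta(n_s)$. Each $v_s$ is a mean of $\Theta(n_s)$ library functions, and each component of $T_s$ is a library function. Each coordinate of $y$ occurs $O(1)$ times in $v_s$ and in $T_s$. In particular, $|v_s(y)-v_s(y')|=O(\|y-y'\|)$.*

(ii) *A shallow circuit maps $(\tau,\chi)$ to a binary string $y$, and $v_0(y)=0$ if $\operatorname{val}(\chi)\ge\tau$.*

(iii) *If $v_s(y)\le5$, then $v_{s+1}(T_sy)\le\frac12$.*

(iv) *A shallow circuit, independent of $\tau$, maps binary strings of length $n_S$ to nonempty lists of cuts. If $v_S(y)\le5$, the list of every rounding of $y$ contains a cut of value at least $\tau$.*

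*Proof.* Take a shallow circuit with bounded fan-out for $\operatorname{val}(\chi)\ge\tau$. Form tests for its gates and its output, with the bits of $\tau$ placed in the accepting sets. Apply Lemma 5.1, and then apply (5.1) $O(\log N)$ times. The resulting graph $\mathcal G_0$ has a satisfying assignment for every cut of value at least $\tau$. Conversely, any assignment with $\operatorname{unsat}<4\alpha$ decodes to such a cut.

Let $\mathcal G_s'$ be the image of $\mathcal G_s$ under the second transformation of Lemma 5.2. Let $\mathcal G_{s+1}$ consist of $L$ disjoint copies of $\mathcal G'_s$, for a constant $L$ chosen below. Let $n_s$ be the number of bits in an assignment of $\mathcal G_s$. There are $O(\log N)$ local transformations in all, so the tables and the encodings have shallow circuits.

For each edge, take a smooth $[0,1]$-valued function of its label bits and table bits. For binary tables, require it to equal $0$ at permitted binary patterns, and to equal $1$ unless the labels show a permitted pattern. Let $v_s$ be $5/\alpha$ times the mean of these functions. Then (ii) holds. Moreover, $v_s(y)\le5$ implies $\operatorname{unsat}\le\alpha$ for every rounding of $y$.

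Divide $[\frac13,\frac23]$ into $L$ equal intervals. To define the $k$th copy in $T_sy$, apply to each coordinate the smooth step across the $k$th interval. Then apply the multilinear extension of enc.

The stepped vector agrees with a rounding of $y$, except at coordinates inside the $k$th interval. Each coordinate lies inside at most one interval and affects $O(1)$ edges of $\mathcal G_s'$. By (5.2), $v_s(y)\le5$ implies

$$v_{s+1}(T_sy)\le\tfrac14+O(1/L).$$

The implied constant is independent of $L$. A large $L$ gives (iii), and (i) follows from locality.

Finally, if an assignment of $\mathcal G_{s+1}$ has $\operatorname{unsat}<4\alpha$, so does one of its $L$ copies. By (5.2), this copy decodes to an assignment of $\mathcal G_s$ with the same bound. Decoding every copy at every step produces a list of $L^S$ cuts, which proves (iv). ∎

## 6. Passing a Certificate to Heavier Variables

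We now build an *amplifier*. Theorem 6.1 shows that it passes a certificate from very light variables to heavy ones, unless it produces an answer. The general idea that light variables trigger a heavy change only after a check appears in the local search reduction of Skopalik and Vöcking [18]. Here we must also deal with fixed errors and with saddle points.

Let $m$, $G$ and $\gamma$ come from Theorem 4.1. Fix an integer constant $B\ge2$ with

$$B^S\ge N(2N+1)n_S, \tag{6.1}$$

and put $m_s=mB^{S-s}$.

Stage $0$ consists of $m_0$ *sources*. A source is a list of external variables whose images under $\sigma$ are a number $g$ and a string $y\in[0,1]^{n_0}$. It is *valid* if $g=1$ and $v_0(y)=0$, *idle* if $g=0$, and *faulty* otherwise. The table bits are also external variables, read through $\sigma$.

For $1\le s\le S$, stage $s$ consists of $m_s$ *cells*. Divide stage $s-1$ into $m_s$ blocks of size $B$. A sampler of accuracy $\gamma/4$ assigns blocks to each cell. The members of these blocks are the cell's $d$ *parents*, counted with multiplicity. Thus $d$ is a constant, and each cell or source is a parent at most $d$ times.

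A cell has a variable $u\in[0,8]$, a *register* $y\in[0,1]^{n_s}$, and *switches* $z_1,\dots,z_d\in[0,1]$. Write $v=v_s(y)$, and define its *signal*

$$g=1-\bigl(1-\sigma_{6,7}(u)\bigr)\bigl(1-\sigma_{2,3}(u)\sigma_{2,3}(v)\bigr).$$

A cell is *good* if $g=1$. A source is good if it is valid.

Let $g_l$ and $y^l$ be the signal and the string of the $l$th parent. Define

$$w=T_{s-1}\Bigl(\sum_l\sigma(z_l)\prod_{l'<l}(1-\sigma(z_{l'}))\,y^l\Bigr),$$

$$\Delta=\langle y-w,y-w\rangle,\qquad e=\psi(1-\Delta/\delta),$$

$$t_0=u-4,\qquad t_l=(z_l+2g_l-\tfrac32)/\omega\quad(1\le l\le d).$$

The term of the cell is

$$\Theta+U(u,v)-\frac1\omega\sum_{l=1}^d\bigl[\psi(t_l-1)+\psi(-t_l)\bigr], \tag{6.2}$$

where $\Theta=\frac18\psi(1-u)\Delta-2ue$. The function $U$ is defined by $U(0,v)=0$ and

$$\begin{aligned}
U_u={}&\min\{1,(4-u)_+\}-K(u-5)_+\\
&+K\sigma_{1,2}(v)\bigl[\sigma_{1,2}(u)-\sigma_{3,4}(u)\bigr]+K\sigma_{4,5}(v)(u-1)_+ .
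\end{aligned}\tag{6.3}$$

Informally, a cell copies a parent when $u$ is small and holds a certificate when $u$ is large. Between these states it may stall on the flat part $4\le u\le5$. A switch may likewise stall on $0\le t_l\le1$.

We combine these possible stalls into one number. Fix a smooth partition of unity $\lambda_0,\dots,\lambda_d$ on the space of switches. Let $\lambda_0$ be supported where no $z_l$ lies in $[\frac13,\frac23]$. For $l\ge1$, let $\lambda_l$ be supported where $\frac14<z_l<\frac34$. Put

$$q=\sum_{l=0}^d\lambda_l(z)\,t_l .$$

The objective of stage $s$ is the sum of its cell terms and $\eta G(p,q)$. Here $G$ stands for $m_s/m$ disjoint copies, the coordinates of $q$ are supplied by the cells, and $p$ is a new vector of variables. This objective receives the weight $\Omega\rho^{S-s}$, where $\Omega>0$ is a parameter.

The constants are chosen in the following order.

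1. Choose $\eta$ so that $|\eta\,\partial G/\partial q_b|\le\gamma/10$ everywhere.
2. Choose $\delta$ so that $v_s(w)\le\frac12$ and $\Delta<\delta$ imply $v_s(y)<1$. This is possible by Theorem 5.1(i).
3. Let $\rho\in(0,1)$ be any constant.
4. Choose $\omega$ small, then $K$ large, and finally $\varepsilon$ small.

For the rest of this section, the amplifier is part of a sum $F$, and we consider an $\varepsilon$-stationary point of $F$. We assume that the table variables show the tables of some $\tau$. We also assume that the other terms of $F$ contain none of the cell variables or vectors $p$, except the registers of stage $S$. Of each coordinate of these registers they may demand at most $\varepsilon\Omega/n_S$.

Divide all derivatives by the weight of the stage under consideration. The tolerance is then $O(\varepsilon)$ for $u$, $z_l$ and $p_b$, and $O(\varepsilon/n_s)$ for a register coordinate. The implied constants may depend on everything chosen before $\varepsilon$.

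For a given cell, let $D$ be $\eta$ times the derivative of $G$ in that cell's $q$. Thus $|D|\le\gamma/10$. Call the index $l\in\{0,\dots,d\}$ *responsive* if

$$\operatorname{dist}(t_l,[0,1])\le\gamma/5,\qquad D\lambda_l\ge\sqrt\omega\Rightarrow t_l\ge1,\qquad D\lambda_l\le-\sqrt\omega\Rightarrow t_l\le0 .$$

**Lemma 6.1.** *If $g_l=0$, then $\sigma(z_l)=0$. If $g_l=1$, then $\sigma(z_l)=1$. Every $l\ge1$ with $\lambda_l>0$ is responsive.*

*Proof.* In this proof the implied constants are independent of $\omega$. The derivative in $z_l$ is

$$-2\omega^{-2}\bigl[(t_l-1)_+-(-t_l)_+\bigr]+D\,\partial q/\partial z_l+\partial\Theta/\partial z_l .$$

The second summand is $O(1/\omega)$, and the third is $O(1)$. If $g_l=0$, then $t_l\le-1/(2\omega)$, so the first summand dominates and $z_l\le\varepsilon$. Similarly, $g_l=1$ forces $z_l\ge1-\varepsilon$.

If $\frac14\le z_l\le\frac34$, the derivative is within the tolerance of zero. Hence $\operatorname{dist}(t_l,[0,1])=O(\omega)$. Thus $t_{l'}=O(1)$ whenever $\lambda_{l'}$ or its gradient is nonzero. It follows that $\partial q/\partial z_l=\lambda_l/\omega+O(1)$, and so

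$$2\omega^{-1}\bigl[(t_l-1)_+-(-t_l)_+\bigr]=D\lambda_l+O(\omega).$$

For small $\omega$, this proves responsiveness. ∎

**Lemma 6.2.** *Every cell has $\partial g/\partial u=0$. If $g>0$, then $v<5$. If $g<1$, then $u\le6$, and either $u<3$ or $v<3$.*

*Proof.* The derivative in $u$ is

$$U_u-\tfrac14(1-u)_+\Delta-2e+D\lambda_0+E\,\partial g/\partial u, \tag{6.4}$$

where $E$ is the derivative of the next stage with respect to $g$. The function $U$ of the next stage does not involve $g$. Therefore all summands after $U_u$ are bounded independently of $K$.

By (6.3), $U_u\ge K$ if $u>2$ and $v\ge5$. The same holds if $2<u<3$ and $v\ge2$. Also, $U_u\le-K$ if $6<u<7$ and $v\le4$. For large $K$, none of these three regions contains a stationary cell.

The derivative $\partial g/\partial u$ vanishes outside the last two regions. If $g>0$, then $u>2$, so $v<5$. If $g<1$, then $u<7$, and $u\ge3$ implies $v<3$. Excluding the third region now gives $u\le6$. ∎

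**Lemma 6.3.** *Suppose a cell is not good, has a good parent, and has no faulty source as a parent. If $\lambda_0>0$, then the index $0$ is responsive.*

*Proof.* Since $\lambda_0>0$, all $\sigma(z_l)$ are binary. By Lemma 6.1, at least one equals $1$, and the first such $l$ has $g_l>0$. Thus $w=T_{s-1}y^l$. We have $v_{s-1}(y^l)<5$, by Lemma 6.2 or by the validity of the source. Theorem 5.1(iii) gives $v_s(w)\le\frac12$. Consequently, $e>0$ implies $v<1$. Also $u\le6$, by Lemma 6.2.

Consider

$$\Theta_\Delta=\tfrac18\psi(1-u)+4u\sqrt e/\delta,$$

and suppose that $\Theta_\Delta\ge\sqrt\varepsilon$. Then $u<1$ or $v<1$. In either case, $U$ is locally independent of $y$, and $g$ vanishes for all nearby $y$. By Lemma 6.1, the next stage selects this register with coefficient zero.

The amplifier's derivative in $y_i$ is therefore $2\Theta_\Delta(y_i-w_i)/n_s$. Since $w_i\in[0,1]$, stationarity gives $|y_i-w_i|=O(\sqrt\varepsilon)$ for every $i$. Hence $e\ge\frac34$ and $v<1$. But then (6.4) is at most $1-\frac32+\gamma/10$. This contradicts stationarity at $u\le6$.

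Thus $\Theta_\Delta<\sqrt\varepsilon$. It follows that $u>\frac12$ and $e=O(\varepsilon)$. Since $u$ is away from both bounds, (6.4) gives

$$U_u-\tfrac14(1-u)_+\Delta+D\lambda_0=O(\varepsilon).$$

This is impossible for $u\le3$, where $U_u\ge1$. Hence $u>3$, and $v<3$ by Lemma 6.2. Now (6.3) gives

$$U_u\ge4-u\ \text{ on }(3,4],\qquad U_u=0\ \text{ on }[4,5],\qquad U_u\le5-u\ \text{ on }[5,6].$$

Together with $U_u+D\lambda_0=O(\varepsilon)$, these relations prove responsiveness. ∎

**Theorem 6.1.** *Under the assumptions of this section, suppose that at most a fraction $1/N$ of the sources are faulty and at least a fraction $\gamma/3$ are valid. Then either some stage yields an answer, or some register of stage $S$ has $v_S(y)<5$.*

*Proof.* Assume that no stage yields an answer. We show by induction that at least a fraction $\gamma/3$ of every stage is good.

If this holds at stage $s-1$, at least a fraction $\gamma/3$ of its blocks contain a good member. By the sampler property, all but a fraction $\gamma/4$ of the cells at stage $s$ have a good parent. At most a fraction $d/N\le\gamma/3$ have a faulty source as a parent.

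Consider any remaining cell that is not good. By Lemmas 6.1 and 6.3, every index with $\lambda_l>0$ is responsive. Hence $q\in[-\gamma/5,1+\gamma/5]$.

If $D>\eta\gamma$, the indices with $t_l<1$ have total coefficient at most $(d+1)\sqrt\omega/(\eta\gamma)$. This is at most $\gamma/2$ for small $\omega$. Therefore $q\ge1-\gamma$. Similarly, $D<-\eta\gamma$ implies $q\le\gamma$. These are the conditions on $q$ in (4.1). The conditions on $p$ follow directly from $\varepsilon$-stationarity. So this cell gives a regular index of $G$.

If less than a fraction $\gamma/3$ of stage $s$ were good, at most a fraction $\gamma$ of its indices would be irregular. Theorem 4.1 would then give an answer. This completes the induction. At stage $S$, apply Lemma 6.2 to a good cell. ∎

## 7. Completion of the Reduction

We connect $2N+1$ amplifiers so that they search for the value of a cut, one digit at a time.

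*Proof of Theorem 2.1.* An exact KT point satisfies both definitions, and finding one is in CLS [13]. Every $c$-KT point or weak $c$-KT point with $c\le c_0$ is a weak $c_0$-KT point. By Lemma 3.1, it therefore suffices to construct a sum $F$, over a fixed library and of fixed depth, whose $\varepsilon$-stationary points solve the problem of Section 2.

*The construction.* Index the amplifiers by *levels* $j=1,\dots,2N+1$. Put

$$h_j=h_{j+1}+h_{j+2}+1,\qquad h_j=0\ \text{ for }j>2N+1 .$$

Then $h_1\ge2^N$ exceeds the value of every cut. Each level has a variable called its *flag*. When the relevant flags show bits $b_i$, put

$$\theta_j=\sum_{i\le j}b_ih_i,\qquad \tau_j=\theta_{j-1}+h_j .$$

Each level has four networks. Their shallow Boolean parts are written as formulas, one for each output.

1. The *reading network* applies a splitter tree with $m_0$ leaves to each coordinate of each register of stage $S$. The $k$th leaves of all trees, over all levels, form *reading $k$*. Call $k$ *clear* if all these leaves show bits. For clear $k$, let $V_j^k$ be the largest value in the lists of Theorem 5.1(iv), obtained from reading $k$ at levels at most $j$. Levels beyond $2N+1$ contribute nothing.

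2. The *flag network* computes, for each $k$, whether $V_j^k\ge\tau_j$. The flag is the vote of these $m_0$ results.

3. The *table network* computes the tables for $\tau_j$ from the flags of earlier levels.

4. The *source network* supplies source $k$ as follows. It selects a listed cut of value $V_{j+2}^k$, and takes a best cut $\chi$ among that cut and its neighbors. It outputs the bit $[\operatorname{val}(\chi)\ge\tau_j]$ and the encoding of $(\tau_j,\chi)$ from Theorem 5.1(ii).

*The weights.* All networks have polynomial size and depth $O(\log N)$. Choose an integer constant $A$ such that $\Gamma=N^A$ exceeds each of the following:

- the number of networks;
- every factor $sC_0^h$ in Lemma 3.2;
- $Nn_S$;
- $N$ times the number of cells in an amplifier.

None of these quantities depends on $\rho$, $\omega$, $K$ or $\varepsilon$. We may therefore set $\rho=2^{-19A}$, so that $\rho^{S-1}\le\Gamma^{-19}$. Then choose the remaining constants as in Section 6.

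Give amplifier $j$ the parameter $\Omega_j=\Gamma^{-7j}$. For large $N$, it demands at most $\Gamma\Omega_j$ of a table variable. It demands at most $\Gamma\rho^{S-1}\Omega_j\le\Gamma^{-18}\Omega_j$ of a source variable. Weight its networks as follows.

| Network | Bears | Demands of each input at most | Inputs |
|---|---|---|---|
| Reading | $\Gamma^{-2}\Omega_j$ | $\Gamma^{-1}\Omega_j$ | registers of stage $S$, level $j$ |
| Flag | $\Gamma^{-4}\Omega_j$ | $\Gamma^{-3}\Omega_j$ | readings at levels $\le j$, flags at levels $<j$ |
| Table | $\Gamma\Omega_j$ | $\Gamma^{-5}\Omega_{j-1}$ | flags at levels $<j$ |
| Source | $\Gamma^{-18}\Omega_j$ | $\Gamma^{-3}\Omega_{j+2}$ | readings at levels $\le j+2$, flags at levels $<j$ |

Each network demands at most $\Gamma^{-3}\Omega_i$ of a reading variable at level $i$, and at most $\Gamma^{-5}\Omega_i$ of the flag at level $i$. There are at most $\Gamma$ networks, so Lemma 3.2 applies to all of them. Also, $\Gamma^{-1}\le\varepsilon/n_S$ for large $N$, as Section 6 requires.

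Let $F$ be the sum of all amplifier and network terms. Its library and depth are fixed, and it can be written down in polynomial time.

*The stationary points.* Take an $\varepsilon$-stationary point. Suppose that no stage of any level yields an answer, and that no cut listed by a clear reading is locally optimal. Both kinds of solution can be searched for in polynomial time, so it remains to derive a contradiction.

Each splitter tree spoils at most one reading. There are $(2N+1)mn_S$ trees and $mB^S$ readings. By (6.1), at most a fraction $1/N$ of the readings are not clear. Every clear reading gives a rounding of every register of stage $S$. Using many readings in this way is the averaging device of Daskalakis, Goldberg and Papadimitriou [7].

We claim, by induction on $j$, that flag $j$ shows a bit and that

$$V_j^k\ge\theta_j\quad\text{for every clear }k. \tag{7.1}$$

For $j=0$, take $V_0^k=\theta_0=0$. Suppose the claim holds at the earlier levels. Then the tables at level $j$ are correct, and each clear reading supplies a valid or an idle source. There are two cases.

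(a) At least a fraction $\gamma/3$ of the sources are valid. By Theorems 6.1 and 5.1(iv), $V_j^k\ge\tau_j$ for every clear $k$. The vote shows $b_j=1$, and (7.1) holds.

(b) Less than a fraction $\gamma/3$ are valid. A clear $k$ with $V_j^k\ge\tau_j$ supplies a valid source. Hence the mean entering the vote is at most $\gamma/3+1/N\le\frac13$. The vote shows $b_j=0$. Now $\theta_j=\theta_{j-1}$, and (7.1) follows from $V_j^k\ge V_{j-1}^k$.

This proves the claim.

Since $h_1$ exceeds every cut value, $b_1=0$. Let $j$ be the largest level with $b_j=0$. All later flags show $1$, so (7.1) gives

$$V_{j+2}^k\ge\theta_{j-1}+h_{j+1}+h_{j+2}=\tau_j-1$$

for every clear $k$. The selected cut is not locally optimal, and cut values are integers. Its best neighbor therefore has value at least $\tau_j$. Thus every clear reading supplies a valid source to level $j$. Case (a) applies and gives $b_j=1$, a contradiction. ∎
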